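\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ARI}{{\rm ARI}}
\newcommand{\HH}{{\mathbf H}}

\title{Minimum adjusted Rand index for clusterings of given sizes:\\ counterexamples and a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The adjusted Rand index (ARI) can be negative, and interpreting a negative value requires knowing how low the index can go. Chac\'on and Rastrojo stated a formula for its minimum over all pairs of clusterings with $r$ and $s$ clusters. That statement is false, already for $r=2$ and $s=3$, so it admits no proof at full strength. Here it is proved for exactly those sizes for which it is true, and a few lines show that it holds for all sizes when there are at most $r+s-1$ objects. The true minimum for $r=s$ is also found in closed form.
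\end{abstract}

\section{Introduction}

The index of \cite{R71} compares two clusterings through the proportion of object pairs on which they agree. \cite{HA85} recentred and rescaled it so that chance agreement scores zero and identical clusterings score one. The result is the adjusted Rand index (ARI), whose lowest value is much less evident than its highest one.

A formula for that lowest value, given the numbers $r$ and $s$ of clusters, was announced in \cite{Ch19} and is the main theorem of \cite{CR23}, referred to here in its arXiv version. From it those authors derived the universal bound $\ARI\geq-1/2$, and the limit $-1/3$ for the minimum as $r=s$ grows. I know of no other proof of the formula, nor of an earlier correction.

This paper set out to simplify the proof of that theorem. This cannot be done, because \emph{the theorem is false}. What is offered instead is a determination of the sizes for which it holds, a very short proof under a restriction on the number of objects, and the correct minimum for $r=s$. The bound $-1/2$ survives, whereas the limit $-1/3$ must be replaced by $10-6\sqrt3\simeq-0.392$. The true minimum for general unequal sizes is left open.

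Two earlier ideas deserve credit. Tables with one large entry and no objects outside its row and column appear in \cite{Ch19}, as conjectured extremes in the $2\times2$ case. And the condition in Lemma \ref{lem2}(i) below was suggested by the inequality of \cite{A07} between the norms of a bipartite state and those of its marginals. Neither is needed as a result: the proofs are elementary and self-contained.

Section \ref{sec:not} states the results, Section \ref{sec:ex} gives two counterexamples that can be checked by hand, and Section \ref{sec:pf} contains the proofs.

\section{Notation and main results}\label{sec:not}

Two clusterings of $n$ objects, of sizes $r$ and $s$, are described by their $r\times s$ contingency table $(n_{ij})$, whose row totals $n_{i+}$ and column totals $n_{+j}$ are all positive. Among the $N=\binom n2$ pairs of objects, let $a$ count those sharing a cell, $b$ those sharing only a row, $c$ those sharing only a column, and $d$ those sharing neither. Then
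\begin{equation}\label{eq:ari}
\ARI=\frac{2(ad-bc)}{(a+b)(b+d)+(a+c)(c+d)}.
\end{equation}
If $b+c=0$ the clusterings coincide and the index is one or undefined, so $b+c>0$ is assumed throughout.

For $r,s\geq2$ and an integer $k\geq1$, the \emph{hook} $\HH_k$ is the $r\times s$ table with $n_{11}=k$, ones in the rest of the first row and first column, and zeroes elsewhere. Tables that differ by permutations of rows or columns are identified. Theorem 1 of \cite{CR23} asserts that the minimum ARI over all $r\times s$ tables, with $n$ arbitrary, is $0$ if $\min\{r,s\}=1$, and otherwise equals
\begin{equation}\label{eq:claim}
\ARI(\HH_1)=\left[1-\frac12\binom{r+s-1}2\left\{\binom r2^{-1}+\binom s2^{-1}\right\}\right]^{-1}.
\end{equation}
The first result says how much of this is true. By symmetry, it is enough to consider $r\leq s$.

\begin{theorem}\label{thm1}
If $r=1$, every table has $\ARI=0$. If $2\leq r\leq s$, then:
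\begin{enumerate}
\item[(i)] $\HH_1$ minimizes the ARI among the $r\times s$ tables with $n\leq r+s-1$.
\item[(ii)] $\HH_1$ minimizes the ARI among all $r\times s$ tables if and only if $(r,s)$ is one of $(2,2)$, $(3,3)$, $(3,4)$ and $(4,4)$.
\end{enumerate}
\end{theorem}

The second result describes all the very discordant tables, and repairs the formula for equal sizes.

\begin{theorem}\label{thm2}
A table with $\ARI<10-6\sqrt3$ is either a hook or the $2\times2$ table of ones. Every table has $\ARI\geq-1/2$. For $r=s\geq2$, the minimum ARI over an arbitrary number of objects is attained at $\HH_k$ with $k=\lceil(\sqrt3-1)(r-1)/2\rceil$, and equals
\begin{equation}\label{eq:true}
\frac{k(k-1)}{(k+r-1)(k+r-2)}-\frac{2k+r-2}{2k+3r-4}.
\end{equation}
\end{theorem}

For $r=2,\dots,6$ these minima are $-1/2$, $-3/7$, $-2/5$, $-2/5$ and $-25/63$. Since $k/r\to(\sqrt3-1)/2$, they tend to $10-6\sqrt3$ as $r$ increases.

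\section{Examples}\label{sec:ex}

\subsection{A counterexample with unequal sizes}

For $r=2$ and $s=3$, formula (\ref{eq:claim}) gives $-1/3$. However, the table
$$\begin{pmatrix}1&1&1\\1&1&1\end{pmatrix}$$
has $(a,b,c,d)=(0,6,3,6)$, so that $\ARI=-36/99=-4/11<-1/3$.

\subsection{A counterexample with equal sizes}

For $r=s=5$, formula (\ref{eq:claim}) gives $-5/13$. However,
$$\HH_2=\begin{pmatrix}2&1&1&1&1\\1&0&0&0&0\\1&0&0&0&0\\1&0&0&0&0\\1&0&0&0&0\end{pmatrix}$$
has $(a,b,c,d)=(1,14,14,16)$, so that $\ARI=-360/900=-2/5<-5/13$.

These examples locate the gap in \cite{CR23}, where the pair counts are optimized one at a time although they cannot be varied independently. That argument first imposes $a=0$. But in the second example, the object that raises $a$ from 0 to 1 also raises $b$ and $c$ from 10 to 14, and the net effect is to lower the index. The first example shows that the later reduction to $n=r+s-1$ fails even when $a=0$.

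\section{Proofs}\label{sec:pf}

Write $S=b+c$ and
$$\rho=\frac{2(bc-ad)}{NS}.$$
The denominator in (\ref{eq:ari}) is positive and equals $NS(1-\rho)$, so $\ARI=-\rho/(1-\rho)$ and the task is to maximize $\rho$. The ARI values $-1/2$ and $10-6\sqrt3$ correspond, respectively, to $\rho=1/3$ and to
$$\rho=\lambda:=\tfrac23\big(1-1/\sqrt3\big)=0.28176\ldots$$
If $r=1$ then $c=d=0$, and so $\ARI=0$. More generally, $bc=0$ implies $\rho\leq0$, so from now on it is assumed that $bc>0$.

The restricted form of the formula needs no preparation. The bound on $b$ in its proof is the one used by \cite{CR23}; the point is to divide it by $N$ before varying $n$.

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
No row total exceeds $n-r+1$, so $2b\leq\sum_in_{i+}(n_{i+}-1)\leq(n-r+1)(n-r)$. Hence
$$\frac bN\leq\Big(1-\frac{r-1}n\Big)\Big(1-\frac{r-1}{n-1}\Big),$$
and likewise for $c/N$, with $s$ in place of $r$. Both bounds increase with $n$, and $\rho$ is at most $2bc/(NS)$, the harmonic mean of $b/N$ and $c/N$. For $\HH_1$, which has $n=r+s-1$, all these inequalities are equalities.
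\end{proof}

The remaining statements rest on two lemmas. The first one comes from writing $4bc$ as a sum over the pairs counted by $d$ and keeping the largest term.

\begin{lemma}\label{lem1}
We have $d>0$, so a number $E$ is defined by $4(bc-ad)=d(d+E)$. The rows and columns can be ordered so that $n_{12},n_{21}\geq1$, the entries $k=n_{11}$ and $l=n_{22}$ satisfy $k\geq l$, and
\begin{equation}\label{eq:key}
E+4a\leq4k^2+4l^2-kl-1+(2k-l-1)t+(2l-k-1)w.
\end{equation}
Here, among the objects outside the leading $2\times2$ block, $t$ counts those in the first row or first column, and $w$ counts the others.
\end{lemma}

\begin{proof}
Let $b_i$ and $c_j$ be the contributions of row $i$ to $b$ and of column $j$ to $c$. For every cell $(i,j)$,
$$2b_i=n_{i+}^2-\sum_{j'}n_{ij'}^2=\sum_{j'\neq j}n_{ij'}(n_{i+}+n_{ij}-n_{ij'}),$$
and similarly for $2c_j$. Multiplying the two expressions and summing over $(i,j)$,
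$$4bc=\sum_{i\neq i'}\sum_{j\neq j'}n_{ij'}n_{i'j}\,(n_{i+}+n_{ij}-n_{ij'})(n_{+j}+n_{ij}-n_{i'j}).$$
The factor $n_{ij'}n_{i'j}$ counts pairs of objects sharing neither row nor column. Each such pair occurs twice, once for $(i,j)$ and once for $(i',j')$. Thus $d>0$, and some pair makes a total contribution $W\geq4bc/d$. Place it in the cells $(1,2)$ and $(2,1)$, with $k\geq l$.

Let $p,p'$ be the totals of rows 1 and 2 outside the leading block, and let $q,q'$ be those of columns 1 and 2. Then $t=p+q$, $w\geq p'+q'$ and
$$W=(2k+p)(2k+q)+(2l+p')(2l+q')\leq4k^2+4l^2+2kt+2lw+pq+p'q'.$$
Sorting the pairs counted by $d$ according to whether two, one or none of their objects lie in the block gives
$$d\geq(kl+1)+\{(l+1)t+(k+1)w\}+(pq+p'q').$$
Since $E+4a=4bc/d-d\leq W-d$, subtraction yields (\ref{eq:key}).
\end{proof}

The second lemma turns bounds on $E$ into bounds on $\rho$. Its first condition is equivalent to $\sqrt{a+b}+\sqrt{a+c}\leq\sqrt N+\sqrt a$, a pair-counting analogue of Audenaert's inequality. Its last part is needed only for $3\times4$ tables.

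\begin{lemma}\label{lem2}
(i) If $E\leq4\sqrt{aN}$, then $\rho\leq\lambda$. (ii) If $E\leq2N/7$, then $\rho\leq9/32<\lambda$. (iii) If $E\leq N/7+10a$, then $\rho\leq4/15$.
\end{lemma}

\begin{proof}
Since $4bc\leq S^2$,
\begin{equation}\label{eq:two}
\rho=\frac{d(d+E)}{2NS}\leq\frac{S^2-4ad}{2NS}\leq\frac S{2N}.
\end{equation}
Divide $a,b,c,d,E$ by $N$, so that $N=1$ and $S=1-a-d$.

(i) Put $a=\tau^2$. By (\ref{eq:two}), $\rho$ is bounded by $d(d+4\tau)/(2S)$ and by $(S^2-4\tau^2d)/(2S)$. For fixed $\tau$, the first bound increases with $d$ and the second one decreases. They agree at $d=(1-\tau)^2/2$, and therefore, with $\tau_0=2/\sqrt3-1$,
$$\rho\leq\frac{(1-\tau)(1+6\tau+\tau^2)}{4(1+3\tau)}=\lambda-\frac{(\tau-\tau_0)^2(\tau+5+2\tau_0)}{4(1+3\tau)}\leq\lambda.$$

(ii) If $\rho>9/32$, then $S>9/16$ and $d<7/16$. This gives the contradiction $\frac{81}{256}<2\rho S=d(d+E)<\frac7{16}(\frac7{16}+\frac27)=\frac{81}{256}$.

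(iii) If $\rho>4/15$, then both $S^2-4ad$ and $d(d+1/7+10a)$ exceed $8S/15$. Using $S\leq1-d$ in the first case, these two facts give
$$\tfrac7{15}-d>a\,\frac{1+3d}{1-d},\qquad a\big(10d+\tfrac8{15}\big)>\big(\tfrac7{15}-d\big)\big(d+\tfrac87\big).$$
Hence $a>0$ and $(10d+\frac8{15})(1-d)>(1+3d)(d+\frac87)$, that is, $1365d^2-529d+64<0$. This is impossible, as the discriminant is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Suppose that $\rho>\lambda$. By Lemma \ref{lem2},
\begin{equation}\label{eq:big}
E>4\sqrt{aN}\quad\text{and}\quad E>2N/7.
\end{equation}
Order the table as in Lemma \ref{lem1}. Then $k\geq1$, since otherwise $E<0$. Put $X=2k-1$ and $e=a-\binom k2\geq\binom l2$. Applying $t\leq n-k-l-2-w$ to the term $(2k-1)t$ of (\ref{eq:key}) gives
\begin{equation}\label{eq:master}
E\leq Xn-k+1-4e+l(4l+1-3k-t)-(3k-2l)w.
\end{equation}

\emph{Case $e\geq1$.} With $Y=2n-1$, we have $2(Xn-k+1)=XY+1$ and
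$$64aN\geq(X^2+7)(Y^2-1)=X^2Y^2+(7Y^2-X^2-7).$$
If $l<k$, then $l(4l+1-3k)\leq l(l-2)\leq2e$, so $2E\leq XY\leq8\sqrt{aN}$. If $l=k$, then $l(l+1)-4e\leq2$, so $2E\leq XY+5$. Here $n\geq2k+2$, so $Y\geq2X+5$ and $7Y^2-X^2-7\geq10XY+25$, whence $2E\leq8\sqrt{aN}$ again. Both conclusions contradict (\ref{eq:big}).

So $e=0$. All entries other than $n_{11}$ are then 0 or 1, and $n=k+l+2+t+w$.

\emph{Case $e=0$, $l=0$.} If $w=0$ the table is a hook. Otherwise (\ref{eq:master}) gives $E\leq X(n-2)-1$, which is at most $2N/7=n(n-1)/7$ if $X=1$ or $n\geq7X$. If neither holds, then $X\geq3$ and $n+1\leq3X^2$. This implies $X^2(3n-4)\geq n(n-1)$, or equivalently $X^2(n-2)^2\leq(X^2-1)n(n-1)=16aN$. Either way (\ref{eq:big}) fails.

\emph{Case $e=0$, $l=1$.} Now (\ref{eq:master}) gives $E\leq2(k-1)n+9-3k$. This contradicts (\ref{eq:big}) in the following situations:
\begin{itemize}
\item $k\geq3$, because $2(k-1)n\leq2\sqrt{k(k-1)n(n-1)}=4\sqrt{aN}$;
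\item $k=2$ and $n\geq6$, because $(2n+3)^2\leq8n(n-1)=16aN$;
\item $k=1$ and $n\geq7$, because $6\leq2N/7$.
\end{itemize}
If $k=1$ and $n=6$, then (\ref{eq:two}) forces $S\geq9$, so $d\leq6$ and $\rho\leq72/270<\lambda$. If $n=5$, the table is a $2\times2$ block of ones with one object added, so $(a,b,c,d)$ is $(1,3,3,3)$, $(0,4,2,4)$, $(0,2,4,4)$ or $(0,2,2,6)$, and $\rho\leq4/15<\lambda$. Only the $2\times2$ table of ones is left, which proves the first assertion.

That table has $\rho=1/3$. With $u=r-1$ and $v=s-1$, the hook $\HH_k$ has
\begin{equation}\label{eq:hook}
a=\tbinom k2,\quad b=\tfrac12v(v+2k-1),\quad c=\tfrac12u(u+2k-1),\quad d=uv.
\end{equation}
Using $S^2\geq4bc$, it satisfies
$$NS(1-3\rho)\geq dS-2bc+6ad=\tfrac12d\,(u^2-uv+v^2-1+4a)\geq0.$$
Thus $\rho\leq1/3$ for every table, which is the second assertion.

Finally, let $r=s$. By (\ref{eq:hook}), $\ARI(\HH_k)=a/(a+b)-b/(b+d)$ is the expression (\ref{eq:true}). Denoting it by $h(k)$,
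$$h(k+1)-h(k)=\frac{2u(k+2u)(2k^2+2ku-u^2+1)}{(k+u)\{(k+u)^2-1\}\{(2k+3u)^2-1\}}.$$
With $\xi=(\sqrt3-1)/2$, the integer $2k^2+2ku-u^2$ is negative for $k<\xi u$ and positive for $k>\xi u$. So $k=\lceil\xi u\rceil$ gives the lowest ARI among hooks. For this $k$, put $x=(k-\frac12)/u$ and $\varepsilon=1/(4u^2)$, so that $(x-\xi)^2<\varepsilon$ and
$$h(k)=\frac{x^2-\varepsilon}{(1+x)^2-\varepsilon}-\frac{1+2x}{3+2x}.$$
The right-hand side decreases with $\varepsilon$, and replacing $\varepsilon$ by $(x-\xi)^2$ yields
$$h(k)<10-6\sqrt3-\frac{4(9-5\sqrt3)(x-\xi)^2}{(1+2x-\xi)(3+2x)}\leq10-6\sqrt3.$$
By the first assertion, the only competitor that is not a hook is the $2\times2$ table of ones, and it ties with $\HH_1$ at $-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
\emph{Sizes for which the formula fails.} Let $\sigma=u+v=r+s-2$. From (\ref{eq:hook}),
$$\frac{\rho(\HH_2)}{\rho(\HH_1)}=\frac\sigma{\sigma+2}\cdot\frac{uv+3\sigma+5}{uv+\sigma+1}\cdot\frac{u^2+v^2+\sigma}{u^2+v^2+3\sigma}\geq\frac{\sigma(\sigma+10)}{(\sigma+2)(\sigma+6)}.$$
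The inequality uses $uv\leq\sigma^2/4$ and $u^2+v^2\geq\sigma^2/2$, and is strict unless $u=v$. The last fraction equals one for $\sigma=6$ and exceeds one for $\sigma>6$. So $\HH_1$ is not a minimizer if $r+s\geq8$ and $(r,s)\neq(4,4)$. For $r=2$ and $s=3,4,5$, the table of ones has $\rho=4/15$, $3/14$, $8/45$, whereas $\HH_1$ has the smaller values $1/4$, $6/35$, $4/33$. This leaves only the four listed sizes.

\emph{Equal sizes.} For $r=s=2,3,4$, the minimum in Theorem \ref{thm2} agrees with (\ref{eq:claim}).

\emph{The size $(3,4)$.} Here $\rho(\HH_1)=4/15$. Suppose that some table has $\rho>4/15$, and order it as in Lemma \ref{lem1}. Part (i) gives $n\geq7$, and Lemma \ref{lem2}(iii) gives
$$F:=E-10a>N/7\geq3.$$
In particular $k\geq1$. Now $t$ is the sum of three entries and $w$ is the sum of five. Write $a=\binom k2+\binom l2+f+g$, where $g$ is the contribution of the latter five cells. Then (\ref{eq:key}) reads $F\leq A+B$, with
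\begin{align*}
A&=7k-3k^2-1+(2k-l-1)t-14f,\\
B&=l(7-k-3l)+(2l-k-1)w-14g.
\end{align*}

If $k\geq4$, apply $\alpha m-14\binom m2\leq(\alpha+7)^2/28$ to each entry $m$. With $\alpha=2k-1$ this gives
$$A\leq7k-3k^2-1+\tfrac37(k+3)^2=-\tfrac17(k-4)(18k+5)\leq0.$$
Also $B\leq0$: this holds term by term if $l\leq2$, while for $l\geq3$ the choice $\alpha=l-1$ gives $B\leq-3l(l-1)+5(l+6)^2/28<0$. Therefore $k\leq3$.

Since $m\leq1+\binom m2$, we have $\alpha m-14\binom m2\leq\alpha-9\binom m2$ for $0\leq\alpha\leq5$, and so
$$F\leq(3k-1)(4-k)+l(4-k-3l)+5\max\{2l-k-1,0\}-9(f+g).$$
This is negative for $(k,l)=(3,2)$ and $(3,3)$. For $(k,l)=(2,2)$, directly, $A+B\leq t+w-1\leq n-7\leq N/7$. Hence $l\leq1$ and $3<F\leq10-9(f+g)$, which forces $f=g=0$. All entries other than $n_{11}$ are thus 0 or 1.

Replacing $n_{11}$ by 1 gives a binary table with $n_0=n-k+1$ objects. Its counts $b_0,c_0$ satisfy $b\leq b_0+3(k-1)$ and $c\leq c_0+2(k-1)$. Its row totals lie between 1 and 4 and its column totals between 1 and 3, so $b_0\leq2(n_0-3)$ and $c_0\leq3(n_0-4)/2$. It follows that $S\leq\lfloor7n/2\rfloor-9$. For $n\geq11$ this is at most $8N/15$, contrary to (\ref{eq:two}).

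So $7\leq n\leq10$. For $n_0=5,\dots,10$, taking the totals as unequal as possible shows that $b_0$ is at most $3,6,7,9,12,13$ and $c_0$ is at most $1,3,4,6,7,9$, respectively. For fixed $a$ and $N$, the quantity $N\rho/2=bc/S+a-a(N-a)/S$ increases with $b$ and $c$. This gives the following upper bounds for $(b,c)$ and for $\rho$:
$$\begin{array}{c|cccc}
&n=7&n=8&n=9&n=10\\\hline
k=1&(7,4),\ 0.243&(9,6),\ 0.258&(12,7),\ 0.246&(13,9),\ 0.237\\
k=2&(9,5),\ 0.266&(10,6),\ 0.219&(12,8),\ 0.225&(15,9),\ 0.213\\
k=3&(9,5),\ 0.225&(12,7),\ 0.249&(13,8),\ 0.180&(15,10),\ 0.176
\end{array}$$
All the bounds for $\rho$ are below $4/15$, a contradiction.
\end{proof}

\end{document}
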